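# A Complexity Analysis of Strategic Nominations under Fixed Winning Rules: Hardness for Softmax and Every Responsive Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We study egoistic election games, in which groups nominate candidates and a winning-probability (WP) function draws the winner. Lin, Lu, Chen and Hung proved that deciding the existence of a pure-strategy Nash equilibrium (PSNE) is NP-complete when the WP function is part of the input, and they left the fixed softmax function open. We prove NP-hardness, with two candidates per group, for every fixed *responsive* WP function. Roughly, this means that all nominees have a non-negligible chance and that strengthening a weak nominee takes a non-negligible chance away from every other weak one. Consequently, a monotone ratio-form or additive-noise rule either guarantees a PSNE or makes the problem NP-hard. For softmax, the problem is strongly NP-hard, and it is NP-complete on unary inputs. For responsive functions that can be approximated efficiently, we prove W[1]-hardness in the number of groups, and we show under the Exponential Time Hypothesis that the exponent of the known fixed-parameter algorithm cannot be made sublinear. Finally, the worst-case price of anarchy with $m$ groups is exactly $m$ for softmax and $m-\sqrt{3m}+O(1)$ for the natural function.

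## 1. Introduction

### 1.1. Background and Motivation

A group that sends a candidate into an election faces a trade-off: the candidate who serves it best need not be the one most likely to win. Lin, Lu and Chen [2] modeled this trade-off for two parties as the *election game*. A WP function turns the social utilities of the nominees into winning probabilities, and each party maximizes the expected utility of its own members. The game is *egoistic* if every party ranks all its own candidates above all others.

Lin, Lu, Chen and Hung [1] extended the model to $m$ groups and proved that deciding PSNE existence is NP-complete [1, Theorem 1]. They also gave a fixed-parameter algorithm and bounded the price of anarchy (PoA) by $m$, under assumptions that the standard WP functions satisfy.

In their reduction, the WP function is a program that reads a truth assignment from the nominations and evaluates a Boolean formula on it. The utilities carry no information about the clauses. The theorem therefore says nothing about an organization whose rule is settled in advance, as the authors point out when they pose the softmax case as an open problem. We ask whether the utilities alone can make the problem hard.

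### 1.2. Our Contributions

We investigate the following questions for egoistic election games.

1. Is PSNE existence hard to decide when the WP function is fixed to be softmax?
2. Which other fixed WP functions make it hard?
3. Can the fixed-parameter algorithm of [1] be improved substantially?
4. Is the PoA bound $m$ tight for every WP function that it covers? This is also left open in [1].

**Our answers are as follows.**

1. Yes. With two candidates per group, the problem is strongly NP-hard, and it is NP-complete on unary inputs (Theorem 1). The hardness survives an inverse-polynomial relaxation of the equilibrium condition.
2. Every responsive function does (Definition 2 and Theorem 1). This is our main result. It covers every ratio-form rule with a positive, nondecreasing, non-constant weight, and every additive-noise rule with non-constant i.i.d. noise. With a constant weight or constant noise, a PSNE always exists (Corollary 1). For responsive functions, finding a sufficiently accurate mixed equilibrium is also PPAD-hard (Theorem 2).
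3. Not in the order of its exponent. The algorithm takes $O(nm^2+kd^{k+1}m)$ time, where $n$ bounds the number of candidates per group, $k$ is the number of irresolute groups and $d$ is the nominating depth. For responsive, efficiently approximable functions such as softmax, the problem is W[1]-hard in $k$, and time $f(k)\,d^{o(k)}$ times a polynomial would refute the Exponential Time Hypothesis (ETH) (Theorem 3).
4. No. It is tight for softmax for every $m$, but the correct value for the natural function is $m-\sqrt{3m}+O(1)$ (Theorem 4).

### 1.3. Related Work

**On nomination games.** The closest works are [1, 2], whose model we use. Harrenstein et al. [3] and Faliszewski et al. [4] prove hardness of equilibrium existence when voters are explicit and the winner is chosen by plurality, and [5] treats further utility functions. Those reductions can encode information in the electorate. Here the winning rule sees only one number per nominee.

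**On contests.** Ratio-form winning probabilities are standard in Tullock contests. He et al. [6] prove NP-completeness of pure equilibrium existence for certain continuous contests, and Bichler et al. [7] prove PPAD-hardness for discrete ones. Their players pay for effort and do not care which rival wins. Our groups pay nothing and do care, which is what our reductions exploit.

**On kernels and public goods.** We make the equilibria of an election game correspond to the kernels of a digraph. Kernel existence is NP-complete by Chvátal [8], and our clause gadget is the standard one for that problem. Kernels also describe equilibria of public goods games on directed networks [10], for which Papadimitriou and Peng [9] proved NP-hardness and PPAD-hardness. Our gadgets for mixed equilibria follow the Pure-Circuit method of Deligkas et al. [12], applied to public goods by Do Dinh and Hollender [11]. The splitting into blocks in Sect. 4 follows Pătraşcu and Williams [13].

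### 1.4. Discussion of Our Work and the Organization

**Discussion of our work.** The new step is a way to build these gadgets from egoistic utilities while knowing almost nothing about the WP function. Our main reduction never evaluates that function. It uses only two social-utility levels and a lower bound on how much probability moves when a nominee changes level. Taking the natural function and $\beta=200$ recovers the hardness in [1, Theorem 1].

Two limitations should be noted. For exact softmax with binary inputs, we prove NP-hardness but not membership in NP. Also, the parameterized reduction uses groups that are indifferent among their candidates, although the main reduction does not.

**Organization of this paper.** Sect. 2 defines the game and responsive WP functions. Sect. 3 proves the main theorem and its consequences. Sect. 4 gives the parameterized lower bounds, Sect. 5 treats the PoA, and Sect. 6 lists open problems.

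## 2. Preliminaries

Write $[m]=\{1,\dots,m\}$. There are $m\ge2$ groups $\mathcal P_1,\dots,\mathcal P_m$. Group $\mathcal P_i$ has candidates $x_{i,1},\dots,x_{i,n_i}$ with $n_i\ge2$, and $n=\max_i n_i$. If candidate $x$ wins, $\mathcal P_j$ receives utility $u_j(x)\ge0$. The *social utility* $u(x)=\sum_j u_j(x)$ is at most a given number $\beta\ge1$. Each group lists its candidates in nonincreasing order of its own utility.

**Definition 1 (Egoistic property [1, 2]).** The game is *egoistic* if $u_i(x)>u_i(y)$ whenever $x$ is a candidate of $\mathcal P_i$ and $y$ is not.

All games below are egoistic. Hence the *level* $z(x)=u(x)/\beta$ of every candidate lies in $(0,1]$.

A *fixed WP function* $\Pi$ assigns a probability vector $(p_1(\mathbf z),\dots,p_m(\mathbf z))$ to each $\mathbf z\in(0,1]^m$, for each $m$. If the nominees in a profile $\mathbf s=(s_1,\dots,s_m)$ have levels $\mathbf z$, the payoffs and the social welfare are
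$$r_i(\mathbf s)=\sum_{j\in[m]}p_j(\mathbf z)\,u_i(x_{j,s_j}),\qquad SW(\mathbf s)=\sum_{i\in[m]} r_i(\mathbf s).$$
A profile is an *$\epsilon$-PSNE* if no unilateral deviation gains more than $\epsilon$, and a *PSNE* if this holds with $\epsilon=0$. It is *strict* if every deviation loses. Multiplying $\beta$ and all utilities by one positive factor preserves the levels and the PSNE.

Two families of WP functions are of particular interest.

- **Ratio-form functions.** Here $p_i(\mathbf z)=w(z_i)/\sum_j w(z_j)$ for a nondecreasing weight $w:(0,1]\to(0,\infty)$. The *softmax* function has $w(z)=e^z$, and the *natural* function has $w(z)=z$.
- **Additive-noise functions.** Group $\mathcal P_i$ scores $z_i+\xi_i$, where the $\xi_i$ are independent copies of a fixed real random variable $\xi$. The highest score wins, with ties broken uniformly. Gaussian noise gives the probit rule, and constant noise gives hardmax with uniform ties.

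**Definition 2 (Responsive WP function).** Fix rationals $0<L<H\le1$, called the *low* and *high* levels. We say that $\Pi$ has *margin* $\mu$ for $m$ groups if every $\mathbf z\in\{L,H\}^m$ satisfies the following.

- (M1) $p_i(\mathbf z)\ge\mu$ for all $i$.
- (M2) If $i\ne j$ and $z_i=z_j=L$, then $p_j(\mathbf z)-p_j(\mathbf z^i)\ge\mu$, where $\mathbf z^i$ is $\mathbf z$ with $z_i$ raised to $H$.

We call $\Pi$ *responsive* if, for some $L,H$ and some integer $\kappa\ge1$, it has margin $\mu=2^{-m^\kappa}$ for every $m\ge2$. We call it *strongly responsive* if the same holds with $\mu=m^{-\kappa}$.

The definition requires no symmetry, continuity or computability. We call $\Pi$ *exactly computable* if on rational inputs its values are rational and computable in polynomial time. We call it *strictly cross-monotone* if raising one level always strictly lowers the winning probability of every other group.

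**Lemma 1.**

(a) A ratio-form function with a non-constant weight is strongly responsive. The softmax and natural functions have margin $1/(5m^2)$ at $L=1/2$, $H=1$.

(b) An additive-noise function is responsive unless $\xi$ is almost surely constant.

(c) An exactly computable, strictly cross-monotone function is responsive.

*Proof.* (a) Take $H=1$ and a rational $L$ with $\rho:=w(1)/w(L)>1$. Normalize $w(L)=1$, and let $W=\sum_j w(z_j)$. The total weight is at most $\rho m$ at both $\mathbf z$ and $\mathbf z^i$. So $p_i(\mathbf z)\ge1/(\rho m)$, and the difference in (M2) is
$$\frac1W-\frac1{W+\rho-1}\ \ge\ \frac{\rho-1}{\rho^2m^2}.$$
The right-hand side is therefore a margin. It exceeds $1/(5m^2)$ for $\rho=\sqrt e$ and for $\rho=2$.

(b) Pick points $y'<y$ in the support of $\xi$ and a rational $\eta\in(0,1)$ with $y'<y-2\eta$. Set $L=1-\eta$ and $H=1$. Call $\mathcal P_i$ *lucky* if $|\xi_i-y|<\eta/2$, and *unlucky* if $\xi_i<y-2\eta$. These events have positive probabilities $a$ and $a'$. A lucky group outscores every unlucky group, so $p_i(\mathbf z)\ge a\,(a')^{m-1}$.

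For (M2), condition on $\mathcal P_i$ and $\mathcal P_j$ being lucky and all others unlucky. At $\mathbf z$, group $\mathcal P_j$ then wins with probability $1/2$ by symmetry. At $\mathbf z^i$ it loses to $\mathcal P_i$. Raising $z_i$ does not help $\mathcal P_j$ under any noise vector, so the difference in (M2) is at least $a^2(a')^{m-2}/2$. Both bounds are $2^{-O(m)}$.

(c) Take $L=1/3$ and $H=2/3$. The differences in (M2) are positive. So is $p_i(\mathbf z)$, because raising another level to $1$ would lower it. All these numbers are rationals of bit length polynomial in $m$, which gives the required lower bound. ∎

We use ETH in the following form, which follows from the sparsification lemma [14]: for some $\delta>0$, 3-SAT with $M$ clauses cannot be decided in time $O(2^{\delta M})$.

## 3. Hardness and Counterexamples

We begin with the members of the two families that Lemma 1 omits.

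**Proposition 1.** Under a ratio-form function with constant weight, or an additive-noise function with constant noise, every egoistic election game has a PSNE.

*Proof.* With a constant weight all probabilities equal $1/m$, so $(1,\dots,1)$ is a PSNE.

With constant noise, the winner is uniform among the nominees of highest level. Let $\mathcal P_t$ own a candidate whose level is the highest in the game. Let every other group nominate its favorite among its own candidates of highest level, and let $\mathcal P_t$ play a best response. By egoism, $\mathcal P_t$ strictly prefers winning outright or joining the lottery to staying out. So its nominee is in the lottery.

No other group can raise its level. A group outside the lottery therefore cannot change the outcome. A group inside gains nothing from another candidate of the same level, and by lowering its level it only removes from the lottery the nominee it values most. ∎

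For a fixed $\Pi$, let PSNE-EXIST($\Pi$) be the following problem: given $\beta$ and the utilities of an egoistic game as rationals in binary, decide whether a PSNE exists. An instance $\mathcal I$ is *unary* if these numbers are instead integers written in unary. Strong NP-hardness means NP-hardness on unary instances.

**Theorem 1 (Hardness for fixed WP functions).** Let $\Pi$ be a responsive WP function.

(a) PSNE-EXIST($\Pi$) is NP-hard, even if $n_i=2$ for all $i$, the social utilities take only two values, and $\beta\ge1$ is any prescribed rational. On such instances, counting the PSNE is #P-hard, and under ETH existence cannot be decided in time $2^{o(m)}|\mathcal I|^{O(1)}$.

(b) If $\Pi$ is strongly responsive, the problem with $n_i=2$ is strongly NP-hard. Moreover, for some constant $\kappa'$, it is NP-hard to distinguish games with a strict PSNE from games with no $(\beta m^{-\kappa'})$-PSNE.

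(c) If $\Pi$ is exactly computable, the problem is NP-complete. For the softmax function with its exact real values, the problem is NP-complete on unary instances.

Together with Lemma 1 and Proposition 1, this classifies both families.

**Corollary 1 (Dichotomy).** Let $\Pi$ be a ratio-form or additive-noise function. If its weight, respectively its noise, is constant, then every egoistic game has a PSNE. Otherwise PSNE-EXIST($\Pi$) is NP-hard with two candidates per group, and strongly so in the ratio-form case.

All our reductions use one construction. When a group moves from a low candidate to a high one, it gives up a little utility and draws probability away from its low rivals. We arrange that this pays off only if it dislikes one of their nominees. One extra group absorbs the leftover utility, so that every level is exactly $L$ or $H$.

**The construction.** Suppose that $\Pi$ has margin $\mu$ for $m$ groups. Each group $\mathcal P_i$ with $i<m$ is of one of two kinds.

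- An *active* group has a low candidate $x_{i,1}$ and a high candidate $x_{i,2}$. It has a *threshold* $\theta_i\in(0,1]$ and a *dislike* $c_i(x)\in[0,1]$ for each low candidate $x$ of another group.
- A *free* group has two or more candidates, all low, and $\theta_i=0$.

All other dislikes are zero. The last group $\mathcal P_m$, the *reservoir*, has two high candidates. Fix $\tau\in(0,1]$, and put $\beta=1$ and $b=\min\{L,H-L\}/(3m)$. For $i<m$, set
$$u_i(x)=\begin{cases}b\,(2+\theta_i)&\text{if $x$ is a low candidate of }\mathcal P_i,\\ 2b&\text{if $x$ is the high candidate of }\mathcal P_i,\\ b\,(2-\tau-c_i(x))&\text{if $x$ belongs to another group,}\end{cases}$$
with the single exception $u_1(x_{m,2})=b(2-\tau/2)$. Finally, let $S(x)=\sum_{i<m}u_i(x)$. Set $u_m(x)=L-S(x)$ for low $x$ and $u_m(x)=H-S(x)$ for high $x$.

For an active group $\mathcal P_i$ and fixed nominations $\mathbf s_{-i}$ of the others, define its normalized gain from going high, and its total dislike, by
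$$g_i=\frac{r_i(2,\mathbf s_{-i})-r_i(1,\mathbf s_{-i})}{b},\qquad C_i=\sum_{j\ne i}c_i(x_{j,s_j}).$$

**Lemma 2.** The construction gives an egoistic game with nonnegative utilities, in which low candidates have level $L$ and high candidates have level $H$. A free group is always indifferent among its candidates. The reservoir always prefers $x_{m,1}$ by at least $b\mu\tau/2$. For an active group $\mathcal P_i$, if $\mathbf z$ is the level vector of $(1,\mathbf s_{-i})$, then
$$\Big|\,g_i-\sum_{j\ne i}\big(p_j(\mathbf z)-p_j(\mathbf z^i)\big)\,c_i(x_{j,s_j})+\theta_i\,p_i(\mathbf z)\Big|\le\tau, \tag{1}$$
and consequently
$$\mu C_i-\theta_i-\tau\ \le\ g_i\ \le\ C_i-\mu\theta_i+\tau. \tag{2}$$

*Proof.* The levels are correct by the definition of $u_m$. For $i<m$ we have $0\le u_i(x)\le3b$. Hence $S(x)<\min\{L,H-L\}$ and $u_m(x)>0$. Such a group receives at least $2b$ from its own candidates and less from all others, as egoism requires.

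For the reservoir, put $S_0=b(m-1)(2-\tau)$. Then $S(x_{m,1})=S_0$ and $S(x_{m,2})=S_0+b\tau/2$, while $S(x)=S_0+b\tau$ for every other high candidate $x$. For low $x$ we have $u_m(x)\le L<H-S(x_{m,2})$. Thus $u_m(x_{m,1})>u_m(x_{m,2})>u_m(x)$ for every candidate $x$ of another group, and the game is egoistic.

A deviation by a free group or by the reservoir leaves all winning probabilities unchanged. A free group's payoff therefore does not change. The reservoir gains $p_m b\tau/2\ge b\mu\tau/2$ by moving to $x_{m,1}$.

Now let $\mathcal P_i$ be active. The probabilities sum to one, so in every profile
$$\frac{r_i(\mathbf s)}{b}=2+\theta_i\,p_i\cdot\mathbf 1[s_i=1]-\sum_{j\ne i}p_j\,c_i(x_{j,s_j})-E(\mathbf s)$$
for some $E(\mathbf s)\in[0,\tau]$. Subtracting this expression for $s_i=1$ from the one for $s_i=2$ gives (1). If $c_i(x_{j,s_j})>0$, then $z_j=L$, so its coefficient in (1) lies in $[\mu,1]$ by (M2). Also $p_i(\mathbf z)\in[\mu,1]$ by (M1). This gives (2). ∎

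We say that an active group $\mathcal P_i$ *watches* another active group $\mathcal P_j$ if $c_i(x_{j,1})=1$. We call a group low or high according to its nominee. If $\theta_i=\mu/2$ and $\tau\le\mu^2/4$, then (2) yields
$$C_i\ge1\ \Longrightarrow\ g_i\ge\mu^2/4,\qquad\qquad C_i=0\ \Longrightarrow\ g_i\le-\mu^2/4. \tag{3}$$

Softmax payoffs are in general transcendental, so membership in NP needs a separate argument.

**Lemma 3.** On unary instances with the softmax function, two payoffs can be compared exactly in polynomial time.

*Proof.* The *length* of a polynomial is the sum of the absolute values of its coefficients. Nesterenko and Waldschmidt [15, Theorem 4(2)] prove that a nonzero $Q\in\mathbb Z[X]$ of degree at most $D$ and length at most $\Lambda_0$, where $\Lambda_0\ge3$, satisfies
$$|Q(e)|\ge\exp\big(-1.3\cdot10^5\,D^2(\log\Lambda_0+D)\big). \tag{4}$$

A payoff is the value at $X=e^{1/\beta}$ of
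$$\frac{\sum_j u_i(x_{j,s_j})X^{u(x_{j,s_j})}}{\sum_jX^{u(x_{j,s_j})}}.$$
After cross-multiplying, we need the sign of $P(e^{1/\beta})$ for an explicit $P\in\mathbb Z[X]$ of degree at most $2\beta$ and length at most $\Lambda=2m^2\beta$. If $P=0$, the payoffs are equal.

Otherwise, consider $\prod_{\zeta^\beta=1}P(\zeta X)$. Its coefficients are algebraic integers fixed by every Galois automorphism, so they are integers. It is also invariant under $X\mapsto\zeta X$. Hence it equals $Q(X^\beta)$ for a nonzero $Q\in\mathbb Z[X]$ of degree at most $2\beta$ and length at most $\Lambda^\beta$. Since $|P(\zeta e^{1/\beta})|\le e^2\Lambda$, inequality (4) gives
$$|P(e^{1/\beta})|\ \ge\ \frac{|Q(e)|}{(e^2\Lambda)^{\beta-1}}\ \ge\ \exp\big(-O(\beta^3\log\Lambda)\big).$$
Evaluating $P(e^{1/\beta})$ to polynomially many bits therefore determines its sign. ∎

*Proof of Theorem 1.* *NP membership.* A verifier checks the at most $mn$ deviations from a given profile. This takes polynomial time if $\Pi$ is exactly computable, and also for softmax on unary instances by Lemma 3. So (c) follows from (a), (b) and Lemma 1(a).

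*NP-hardness (reduction from 3-SAT).* Let $F$ have $M$ clauses and $N\le3M$ variables. Build a digraph as follows.

- Each variable $v$ gives two vertices $v,\bar v$, with arcs in both directions between them.
- Each clause gives a directed triangle $y_1\to y_2\to y_3\to y_1$, with an arc from each of its three vertices to each literal of the clause.

Apply the construction with $m=2N+3M+1$, the margin $\mu$ of Definition 2, and $\tau=\mu^2/4$. Each vertex becomes an active group with threshold $\mu/2$ that watches its out-neighbors and has no other dislikes. All numbers have polynomial bit length, and scaling gives any prescribed $\beta$.

Put $\epsilon=b\mu^3/16$. By Lemma 2 and (3), each group always has a unique best response, and its other candidate is worse by more than $\epsilon$. For the reservoir this response is $x_{m,1}$. For a vertex it is to be low if and only if no out-neighbor is low. Thus $\epsilon$-PSNE, PSNE and strict PSNE coincide. Through their sets of low vertices, they correspond bijectively to the *kernels* of the digraph, that is, to the sets $Z$ such that a vertex lies in $Z$ exactly when none of its out-neighbors does.

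A kernel contains exactly one of $v,\bar v$ for each variable, and so defines an assignment. Fix an assignment.

*Case A: the assignment satisfies $F$.* Every triangle vertex has a true literal as an out-neighbor and must be outside the kernel. The set of true literals is a kernel, and it is the only one defining this assignment.

*Case B: the assignment falsifies a clause.* A kernel $Z$ defining it would satisfy, on the triangle of that clause,
$$y_1\in Z\iff y_2\notin Z\iff y_3\in Z\iff y_1\notin Z,$$
which is impossible.

So the PSNE are in bijection with the satisfying assignments. This proves NP-hardness and, since counting satisfying assignments is #P-hard [16], also #P-hardness. The ETH bound follows from $m\le9M+1$. This proves (a).

If $\mu=m^{-\kappa}$, the utilities have a common denominator polynomial in $m$. Scaling by it gives a unary instance of polynomial size. Also $\epsilon=\Omega(m^{-3\kappa-1})$. This proves (b). ∎

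**Remark.** A single directed triangle gives a four-group egoistic game with no PSNE, for every WP function that has a positive margin for four groups.

**Remark.** In [1], a WP function is a polynomial-time procedure. Any such procedure that maps levels to a rational probability vector within $1/(20m^2)$ of softmax in each coordinate has margin $1/(10m^2)$. Under that convention, the softmax problem is NP-complete for binary inputs as well.

**Remark.** For softmax, the gap in Theorem 1(b) cannot be a constant multiple of $\beta$. We can write $r_i=\bar u+p_i\,(u_i(x_{i,s_i})-\bar u)$, where $\bar u$ is the expected utility of $\mathcal P_i$ given that it loses. This $\bar u$ does not depend on $s_i$, and the second term lies in $[0,e\beta/m]$. So every profile is an $(e\beta/m)$-PSNE.

Mixed equilibria always exist, but the same construction makes them hard to find. A mixed profile is an *$\epsilon$-well-supported equilibrium* if every candidate used with positive probability is within $\epsilon$ of a best response.

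**Theorem 2.** For every responsive $\Pi$, it is PPAD-hard to find an $\epsilon$-well-supported equilibrium of an egoistic game with two candidates per group, where $\epsilon>0$ is given in binary. If $\Pi$ is strongly responsive, this holds with $\epsilon=\beta/\mathrm{poly}(m)$.

*Proof.* We reduce from Pure-Circuit, which is PPAD-complete [12, Theorem 2.1]. An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. We must give the nodes values in $\{0,1,\bot\}$ subject to two kinds of gates.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Take $\tau=\mu^4/32$ and $\epsilon=b\tau/2$. We use *standard* active groups with threshold $\mu/2$ and *sensitive* ones with threshold $\mu^3/8$. In both cases $\tau\le\mu\theta_i/4$.

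In an $\epsilon$-well-supported equilibrium, let $\sigma_i$ be the probability that $\mathcal P_i$ is low, and let $\bar C_i$ be the sum of $\sigma_j$ over the groups it watches. Taking expectations in (2), the expected gain is at most $-\tau$ if $\bar C_i\le\mu\theta_i/2$, and at least $\tau$ if $\bar C_i\ge2\theta_i/\mu$. Hence:

- a standard group has $\sigma_i=1$ if $\bar C_i\le\mu^2/4$, and $\sigma_i=0$ if $\bar C_i\ge1$;
- a sensitive group has $\sigma_i=1$ if $\bar C_i=0$, and $\sigma_i=0$ if $\bar C_i\ge\mu^2/4$.

Make each node $v$ a standard group. Its value is $\sigma_v$ if $\sigma_v\in\{0,1\}$, and $\bot$ otherwise. The output of a NOR gate watches the two inputs, which satisfies the gate.

For a PURIFY gate with input $v$ and outputs $v_1,v_2$, add a standard group $v_1'$ and a sensitive group $v_2'$, both watching $v$. Let $v_1$ watch $v_1'$ and let $v_2$ watch $v_2'$. An input in $\{0,1\}$ is negated twice along each path, so both outputs copy it. For any input, either $\sigma_v\le\mu^2/4$, which forces $\sigma_{v_1}=0$, or $\sigma_v>\mu^2/4$, which forces $\sigma_{v_2}=1$. So this gate is satisfied too. ∎

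## 4. Fixed-Parameter Intractability Results

### 4.1. The Parameters and the Lower Bound

We recall the parameters of [1]. Let $d_i$ be the largest index of a candidate of $\mathcal P_i$ that maximizes $u$ and, subject to this, maximizes $u_i$. The *nominating depth* is $d=\max_i d_i$. A group is *irresolute* if $d_i>1$, and $k$ is the number of such groups. In particular, $d\le n$ and $k\le m$.

Theorem 1 gives hardness already for $d=2$. We now show that $k$ alone does not give tractability either. Call a responsive $\Pi$ *efficiently approximable* if its values on $\{L,H\}^m$ can be computed to within $2^{-t}$ in time polynomial in $m$ and $t$. This holds for softmax, for the natural function, and for the functions in Lemma 1(c).

**Theorem 3.** Let $\Pi$ be responsive and efficiently approximable. The following hold even on unary instances.

(a) PSNE-EXIST($\Pi$) is W[1]-hard with parameter $m$, and hence with parameter $k$.

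(b) Under ETH, it cannot be decided in time $f(m)\,|\mathcal I|^{o(m)}$ for any function $f$. In particular, it cannot be decided in time $f(k)\,d^{o(k)}|\mathcal I|^{O(1)}$.

### 4.2. Checking Linear Inequalities with Few Groups

In the problem VECTOR COVER we are given lists $A_1,\dots,A_\ell$ of vectors in $[B]^q$ and a target $\mathbf t\in[\ell B]^q$. We ask for vectors $\mathbf a_j\in A_j$ with $\sum_j\mathbf a_j\ge\mathbf t$ in every coordinate. Repetitions are allowed, so we may assume that each list has at least two entries.

**Lemma 4.** Let $\Pi$ be as in Theorem 3. From an instance of VECTOR COVER one can compute in polynomial time an egoistic game that has a PSNE if and only if the instance is solvable. The game has $m=\ell+q+3$ groups, $n=\max_j|A_j|$, integer utilities, and an integer $\beta=O(m\ell^2B^2/\mu^2)$.

*Proof.* Put
$$K=16\ell B,\qquad\lambda=\frac{\mu^2}{2\ell BK},\qquad\tau=\frac{\lambda K}{8}\le\frac{\mu^2}{4}.$$
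We use the construction of Sect. 3. Each list becomes a free group whose candidates are its vectors. Each coordinate $h\in[q]$ becomes an active group, called a *checker*. There are two more active groups $\mathcal X$ and $\mathcal Y$, both with threshold $\mu/2$. Group $\mathcal X$ watches all checkers, $\mathcal Y$ watches $\mathcal X$, and every checker watches $\mathcal Y$.

It remains to set the threshold and the other dislikes of checker $h$. Consider the level vector in which exactly the free groups, $\mathcal X$ and checker $h$ are low. Let $\Delta_{h0}$ be the winning probability of checker $h$ there. For $j\in[\ell]$, let $\Delta_{hj}$ be the probability that the $j$th free group loses when checker $h$ turns high, that is, the drop in its winning probability. All these numbers lie in $[\mu,1]$.

Approximate $K/\Delta_{hj}$ to within $1/2$, subtract $1/2$, and round down. This gives positive integers $R_{hj}\le K/\mu$ with
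$$K-2\le R_{hj}\Delta_{hj}\le K\qquad(0\le j\le\ell). \tag{5}$$
Checker $h$ gets threshold $\theta_h=\lambda R_{h0}(t_h-\tfrac12)\le\mu/2$. Its dislike of a candidate $\mathbf a\in A_j$ is $\lambda R_{hj}a_h\le1$.

Suppose that some checker is low in a PSNE. By (3), $\mathcal X$ is high, and so $\mathcal Y$ is low. Then (2) gives $g_h\ge\mu-\mu/2-\tau>0$ for every checker, a contradiction. Hence in every PSNE all checkers are high, $\mathcal X$ is low, $\mathcal Y$ is high, and the reservoir nominates its first candidate.

In any profile of this form, only a checker could gain by deviating. Let the free groups nominate $\mathbf a_1,\dots,\mathbf a_\ell$. By (1), $g_h$ is within $\tau$ of
$$\lambda\Big(\sum_{j\in[\ell]}R_{hj}\Delta_{hj}\,a_{j,h}-R_{h0}\Delta_{h0}\,(t_h-\tfrac12)\Big).$$
By (5), replacing every product $R_{hj}\Delta_{hj}$ by $K$ increases each of the two terms in the parentheses by an amount in $[0,2\ell B]=[0,K/8]$. Therefore
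$$\Big|\,g_h-\lambda K\Big(\sum_j a_{j,h}-t_h+\tfrac12\Big)\Big|\le\frac{\lambda K}{4}.$$
Thus $g_h>0$ if $\sum_j a_{j,h}\ge t_h$, and $g_h<0$ otherwise. The profile is a PSNE exactly when the nominated vectors cover $\mathbf t$.

Finally, $1/\mu$ is an integer, so $2$, $\tau/2$, and all thresholds and dislikes are integer multiples of $\lambda/2$. The utilities thus have a common denominator $O(m/\lambda)$, and we scale by it. ∎

*Proof of Theorem 3.* The game of Lemma 4 has unary size at most $\phi(m)\,nB^2$ for a computable function $\phi$.

VECTOR COVER can express equations. Suppose that the item chosen from list $j$ contributes an integer $\alpha_j$ to an equation $\sum_j\alpha_j=t$, where all contributions and $t$ have absolute value at most $B'$. Use two coordinates, with entries $B'+1\pm\alpha_j$ and targets $\ell(B'+1)\pm t$. Then $B=2B'+1$ suffices.

(a) We reduce from Multicolored Clique, which asks for a clique with one vertex of each of $\nu$ colors and is W[1]-hard in $\nu$ [17]. Number the vertices. Use one list of vertices for each color and one list of edges for each pair of colors. For every ordered pair $(i,j)$ of distinct colors, one equation says that the number of the chosen vertex of color $i$ equals the number of the color-$i$ endpoint of the edge chosen for $\{i,j\}$. Then $m=O(\nu^2)$, and $n$ and $B$ are polynomial in the size of the graph.

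(b) Let $F$ have $M$ clauses. Replace each clause by the equation stating that its three literals and two new Boolean variables sum to $3$. The resulting system is solvable exactly when $F$ is satisfiable. It has at most $5M$ variables, and every left-hand side takes values in $\{0,\dots,5\}$.

Fix $\ell$. Split the variables evenly into $\ell$ blocks, and let list $j$ consist of all assignments to block $j$. Split the equations evenly into $\ell$ blocks too, and merge each block into one equation by treating its members as digits in base $6$. No carries occur, so the solutions are unchanged. We obtain
$$m=3\ell+3,\qquad n\le2^{\lceil5M/\ell\rceil},\qquad B\le2\cdot6^{\lceil M/\ell\rceil}+1.$$
For fixed $\ell$, the game has unary size $O(2^{11M/\ell})$. It is built in time polynomial in this size and $M$, with degree independent of $\ell$. For a large enough constant $\ell$, an algorithm running in time $f(m)|\mathcal I|^{o(m)}$ would thus decide $F$ in time $O(2^{\delta M})$, contrary to ETH. The last claim follows from $k\le m$ and $d\le|\mathcal I|$. ∎

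## 5. Price of Anarchy

For a fixed WP function, let $\mathrm{PoA}_m$ be the supremum of $SW(\mathbf s^*)/SW(\mathbf s)$ over all egoistic games with $m$ groups, all their profiles $\mathbf s^*$, and all their PSNE $\mathbf s$. By [1, Lemma 1 and Theorem 4], $\mathrm{PoA}_m\le m$ for a class of functions that includes softmax and the natural function. For softmax, tightness was known for $m=2$ [1, 2].

**Theorem 4.** For the softmax function, $\mathrm{PoA}_m=m$ for every $m\ge2$. For the natural function, $\mathrm{PoA}_m=m-\sqrt{3m}+O(1)$.

*Proof.* *Softmax.* Let $\beta=1$ and $0<\gamma<1$, and let $\eta>0$ be small. The first candidate of each group gives $(1+\gamma)\eta$ to that group and nothing to the others. The second gives $\eta$ to that group and $(1-\gamma)\eta$ to each other group. This game is egoistic.

As $\eta\to0$, all winning probabilities are $1/m+O(\eta)$, so the first candidate is better by $\gamma\eta/m+O(\eta^2)$. Hence $(1,\dots,1)$ is a PSNE for small $\eta$. The welfare of $(2,\dots,2)$ is $(1+(m-1)(1-\gamma))/(1+\gamma)$ times as large, and this ratio tends to $m$ as $\gamma\to0$.

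*The natural function: lower bound.* Here $\beta$ does not affect the probabilities, and we may assume $m\ge16$. Let $\alpha=\lceil\sqrt{4m/3}\,\rceil$ and $0<\gamma<1/(4m)$. Each of the last $m-\alpha$ groups has two identical candidates, who give $1$ to that group and nothing to the others. Each of the first $\alpha$ groups has the following two candidates.

- The first gives $1/2$ to that group and nothing to the others.
- The second gives $\gamma$ to that group, $1-\gamma$ to each of the last $m-\alpha$ groups, and nothing to the rest.

The game is egoistic. The profile $(1,\dots,1)$ is a PSNE, because each of the first $\alpha$ groups earns at least $1/(4m)$ there and at most $\gamma$ after deviating. Its welfare is $(m-3\alpha/4)/(m-\alpha/2)$. As $\gamma\to0$, the welfare of $(2,\dots,2)$ tends to a limit of at least $(m-\alpha)\alpha/(\alpha+1)$. Hence
$$\mathrm{PoA}_m\ \ge\ m-\frac{3\alpha}{4}-\frac m\alpha-O(1)\ =\ m-\sqrt{3m}-O(1).$$

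*The natural function: upper bound.* Let $\mathbf s$ be a PSNE, and scale the utilities so that $SW(\mathbf s)=1$. Write $U_i=u(x_{i,s_i})$. Then $\sum_iU_i^2=\sum_iU_i$, and this common value is at most $m$ by the Cauchy–Schwarz inequality.

Let $y_i$ be the nominees in $\mathbf s^*$, and put $V_i=u(y_i)$ and $\Gamma=SW(\mathbf s^*)=\sum_iV_i^2/\sum_iV_i$. Since $3m/4\le m-\sqrt{3m}+3$, we may assume $\Gamma\ge3m/4$. Then $A=\{j:V_j>m/2\}$ is nonempty. Let $\alpha=|A|$.

A group $j\in A$ that deviates from $\mathbf s$ to $y_j$ wins with probability at least $1/3$. So $u_j(y_j)\le3r_j(\mathbf s)$, and therefore $\sum_{j\in A}u_j(y_j)\le3$. For $i\notin A$, put $T_i=\min\{U_i,V_i\}$. For $j\in A$, egoism gives $u_i(y_j)\le u_i(y_i)$ when $i\in A$, and $u_i(y_j)\le T_i$ when $i\notin A$. Hence
$$\Gamma\ \le\ \max_{j\in A}V_j\ \le\ V:=3+\sum_{i\notin A}T_i.$$
Add the inequalities $U_i\le1+(U_i^2-U_i)$ for $i\notin A$ and $0\le\frac14+(U_i^2-U_i)$ for $i\in A$. The terms in parentheses sum to zero, so
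$$V\le m+3-\tfrac34\alpha. \tag{6}$$

For $i\notin A$ we have $T_i\le V_i$ and $T_i+V_i\le\sqrt m+m/2\le\Gamma$. Thus $V_i(\Gamma-V_i)\ge T_i(\Gamma-T_i)$. By the definition of $\Gamma$,
$$\alpha V(V-\Gamma)\ \ge\ \sum_{j\in A}V_j(V_j-\Gamma)\ =\ \sum_{i\notin A}V_i(\Gamma-V_i)\ \ge\ \Gamma(V-3)-m.$$
Dividing by $V\ge\Gamma\ge3m/4$ gives $\alpha(V-\Gamma)\ge\Gamma-5$. With (6), we obtain
$$m+3-\Gamma\ \ge\ \frac{3\alpha}{4}+\frac{\Gamma-5}{\alpha}\ \ge\ \sqrt{3(\Gamma-5)}.$$
If $\Gamma>m-\sqrt{3m}$, the right-hand side is at least $\sqrt{3m}-O(1)$. So $\Gamma\le m-\sqrt{3m}+O(1)$ in every case. ∎

## 6. Conclusions and Future Work

The difficulty of finding stable nominations does not depend on a specially designed winning rule. For every responsive WP function, the utilities alone make PSNE existence NP-hard. Among ratio-form and additive-noise functions, only the uniform lottery and hardmax escape.

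Three questions remain. First, we do not know whether the exact softmax problem with binary inputs lies in NP, because the bound in Lemma 3 is polynomial in $\beta$ rather than in $\log\beta$. Second, some rules outside our two families, such as a mixture of hardmax and the uniform lottery, violate (M2), and our results do not classify them. Third, Theorem 3 determines the best exponent only up to a constant factor, so a running time such as $d^{k/2}|\mathcal I|^{O(1)}$ is not excluded.
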